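# The Uplink Cost of Similarity Scores in Federated Learning with Independently Compressed Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online-score-aided federated learning (OSAFL) weights each client using the cosine between its quantized update and the quantized aggregate. We ask how many bits a reliable score of this kind costs when $U$ clients compress their $N$-dimensional updates independently. We first show that the cosine of the quantized vectors forgets the angles between dense updates as $N$ grows. We then determine the best accuracy of any scheme. With sublinear budgets $b_u$, a linear statistic of the pairwise cosines with coefficients $W_{uv}$ has minimax mean squared error
$$(1+o(1))\,\frac{N}{(2\ln 2)^2}\sum_{u<v}\frac{W_{uv}^2}{b_ub_v}.$$
The converse covers biased and nonlinear schemes, and the same formula governs the score near orthogonal updates. For any number of unit updates whose average has norm at least $\gamma\in[1/(2\sqrt U),1/2]$, an $\epsilon$-accurate score costs $\Theta\big(\epsilon^{-2}+\sqrt{N/U}/(\gamma\epsilon)\big)$ bits per client. The same method shows that Gap-Hamming with relative gap $\epsilon$ has private-coin simultaneous-message complexity $\Theta(\sqrt N/\epsilon)$.

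## I. Introduction

In a round of federated learning (FL) [2], clients $u=0,\dots,U-1$ compute updates $\mathbf d_u\in\mathbb R^N$, and a central server (CS) combines them. The OSAFL algorithm of Pervej, Choi and Molisch [1] makes the combination depend on how well each update agrees with the others. The CS receives stochastically quantized updates $Q(\mathbf d_u)$ and, for known weights $a_v>0$, computes
$$\tilde\lambda_u=\mathtt{cosine}\Big(Q(\mathbf d_u),\ \sum\nolimits_v a_vQ(\mathbf d_v)\Big).\tag{1}$$
This is a proxy for the score of the unquantized updates,
$$\lambda_u=\mathtt{cosine}\Big(\mathbf d_u,\ \sum\nolimits_v a_v\mathbf d_v\Big).\tag{2}$$

Several experiments in [1] use $s=2$ quantization levels with more than $10^7$ parameters. The quantization noise in a dense update then has about a thousand times the energy of the update. This raises the question of the present paper: *how accurately can the CS know (2) from independently compressed updates, and how many bits does that accuracy cost?*

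### A. State-of-the-Art Similarity Estimation from Quantized Vectors

Angles between updates also determine the weights in [4], [5]. Sendros et al. [6] observe that including a client in its own reference vector inflates its cosine score.

Ordentlich and Polyanskiy [7] study quantized inner products at a fixed rate of $R$ bits per coordinate. One of their schemes has worst-case mean squared error (MSE) asymptotically at most $(2\cdot4^R-1)/[N(4^R-1)^2]$. The small-$R$ expansion of this bound agrees with our two-client formula. Their converse concerns independent Gaussian inputs, on which answering zero already has error $1/N$ in our normalization.

Balasubramanian, Bhandari and Kasiviswanathan [8] prove the sharp worst-case converse at fixed rate when only one vector is compressed. This extends a bound for unbiased compressors [9]. Yu and Ma [10] give minimax rates for cosine matrices under one prescribed channel, random feature erasure.

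### B. State-of-the-Art Communication Bounds

With randomness common to the clients, $O(\epsilon^{-2})$ bits estimate a pairwise cosine [11]. This order is optimal [12], and Hadar et al. [13] find the exact constant for interactive correlation estimation.

With private coins and simultaneous messages, testing equality costs $\Theta(\sqrt N)$ bits [14]–[16]. For $U$ parties it costs about $\sqrt{N/U}$ bits each [17]. Bottesch, Gavinsky and Klauck [18] prove the two-party lower bound by conditioning on repeated messages, a device we also use. For accuracy $\epsilon$, these results directly give the lower bound $\Omega(\sqrt N+\epsilon^{-2})$. A rate $\sqrt N/\epsilon$ is known for a different resource, the number of copies needed to compare two quantum states [19].

### C. Research Gaps and Our Contributions

To our knowledge, no earlier converse gives the joint dependence on dimension and accuracy when all vectors are compressed independently to $o(N)$ bits. Our contributions are as follows.

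- We show that (1) asymptotically measures only the $\ell_1$ norms of dense updates. The same messages nevertheless determine each pairwise cosine with an error independent of $N$ (Lemma 1).
- We find the minimax MSE, with its exact constant, for every linear statistic of the pairwise cosines and for unequal budgets. Near orthogonal updates, the result extends to the score (Theorem 1).
- We determine the cost of the score up to absolute constants, uniformly in the number of clients (Theorem 2).
- We determine the trade-off between the two message lengths for Gap-Hamming (Theorem 3). At $\epsilon=N^{-1/4}$, for example, the lower bound above improves from $N^{1/2}$ to the optimal $N^{3/4}$.

Section II sets up the problem, and Section III describes the estimator. Section IV states the main results, Section V evaluates them numerically, and Section VI concludes. All proofs are in the supplementary materials.

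## II. Scores from Compressed Updates: Preliminaries

### A. The Score as a Function of Pairwise Cosines

The payload in [1] includes $\|\mathbf d_u\|$, so we treat the norms as known to the CS. Put
$$\mathbf x_u=\mathbf d_u/\|\mathbf d_u\|,\qquad \omega_u=a_u\|\mathbf d_u\|,\qquad \Gamma_{uv}=\langle\mathbf x_u,\mathbf x_v\rangle,$$
and write $\Gamma=(\Gamma_{uv})_{u<v}$. We study the score of client $0$,
$$\lambda_0(\Gamma)=\frac{\omega_0+\sum_{v>0}\omega_v\Gamma_{0v}}{\big(\sum_u\omega_u^2+2\sum_{u<v}\omega_u\omega_v\Gamma_{uv}\big)^{1/2}}.\tag{3}$$

### B. What the Quantized Cosine Measures

The quantizer used in [1] is that of [3]. For a unit vector $\mathbf x$, it rounds each coordinate, independently and without bias, to an adjacent multiple of $1/s$. In general, $Q(\mathbf d)=\|\mathbf d\|\,Q(\mathbf d/\|\mathbf d\|)$.

**Lemma 1.** *Suppose the clients apply $Q$ independently.*

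*(i) For $u\ne v$, the estimate $\langle Q(\mathbf x_u),Q(\mathbf x_v)\rangle$ has mean $\Gamma_{uv}$ and variance at most $3/(2s^2)$. Each $Q(\mathbf x_u)$ can be encoded in $O(s\sqrt N\log N)$ expected bits.*

*(ii) Fix $s$, $U$ and the weights $\omega_u$, and suppose $\|\mathbf x_u\|_1\to\infty$ for every $u$. Then*
$$\tilde\lambda_0-\frac{\omega_0\|\mathbf x_0\|_1^{1/2}}{\big(\sum_v\omega_v^2\|\mathbf x_v\|_1\big)^{1/2}}\longrightarrow0\quad\text{in probability.}$$

The approximation in (ii) does not change if any update is negated. By (i), the messages do retain the angles. The loss occurs because (1) uses the noise-inflated quantities $\|Q(\mathbf x_u)\|^2$ where (3) uses the known value $1$.

## III. Proposed Score Estimator

Lemma 1 suggests estimating only the off-diagonal inner products. To reach the optimal constant, we combine this with the maximum-of-Gaussians encoder, which was used for correlation estimation in [20], [13].

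> **Algorithm 1: Score Estimation from Off-Diagonal Inner Products**
>
> 1. Client $u$ and the CS share $2^{b_u}$ independent standard Gaussian vectors $\mathbf g_{u,j}\in\mathbb R^N$. Different clients have independent lists.
> 2. Client $u$ sends the index $j_u$ that maximizes $\langle\mathbf g_{u,j},\mathbf x_u\rangle$.
> 3. The CS sets $\hat{\mathbf x}_u=\sigma_u\mathbf g_{u,j_u}$, where $1/\sigma_u$ is the expected maximum of $2^{b_u}$ independent standard normal variables.
> 4. The CS computes $\hat\Gamma_{uv}=\langle\hat{\mathbf x}_u,\hat{\mathbf x}_v\rangle$ for $u<v$ and returns $\lambda_0(\hat\Gamma)$, or $0$ if this is undefined.

**Lemma 2.** *We have $\sigma_u^2\le C/b_u$ for an absolute constant $C$, and $\sigma_u^2\sim1/(2b_u\ln2)$ as $b_u\to\infty$. Let $L(\Gamma)=\sum_{u<v}W_{uv}\Gamma_{uv}$ and $W_{vu}=W_{uv}$. Then $L(\hat\Gamma)$ is unbiased, and*
$$\operatorname{Var}L(\hat\Gamma)\le\sum_u\sigma_u^2\Big\|\sum_{v\ne u}W_{uv}\mathbf x_v\Big\|^2+N\sum_{u<v}W_{uv}^2\sigma_u^2\sigma_v^2.\tag{4}$$

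The codebooks are exponentially large, so Algorithm 1 serves as an information-theoretic benchmark. Its analysis is routine. The main work of the paper is to show that no scheme does better.

## IV. Theoretical Analysis of Score Estimation

### A. Assumptions

**Assumption 1 (Independent compression).** Client $u$ has a random seed $\xi_u$. The seeds are independent of one another and of the inputs. The client sends $b_u\ge1$ bits, which are an arbitrary measurable function of $(\mathbf x_u,\xi_u)$. The CS sees all messages and all seeds and outputs a possibly randomized estimate $R$.

This assumption is in force throughout. It allows private stochastic rounding, as well as rotations, dithers and codebooks that an individual client shares with the CS.

**Assumption 2 (Sublinear budgets).** The number $U\ge2$ is fixed and $N\to\infty$. For all $u\neq v$, we have $b_u/N\to0$ and $b_ub_v/N\to\infty$.

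For a common budget $b$, this means $\sqrt N\ll b\ll N$. Only Theorem 1 uses Assumption 2.

### B. Exact Minimax Error

For a statistic $\Psi(\Gamma)$ and $0<r\le1$, define
$$\mathcal R_r(\Psi)=\inf_{\text{schemes}}\ \sup_{\max_{u<v}|\Gamma_{uv}|\le r}\ \mathbb E\big(R-\Psi(\Gamma)\big)^2.$$
The supremum is over unit inputs, so $r=1$ imposes no restriction.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $r_0\in(0,1]$ and a twice continuously differentiable $\Psi$ on $[-r_0,r_0]^{\binom U2}$. Assume that the derivatives $W_{uv}=\partial\Psi/\partial\Gamma_{uv}(0)$ are not all zero, and put*
$$V=\frac{N}{(2\ln2)^2}\sum_{u<v}\frac{W_{uv}^2}{b_ub_v}.\tag{5}$$
*The following hold for each fixed $r\in(0,r_0]$.*

*(a) $\mathcal R_r(\Psi)\ge(1-o(1))V$.*

*(b) If $\Psi$ is linear, then $\mathcal R_r(\Psi)=(1+o(1))V$. This includes $r=1$.*

*(c) If every $W_{uv}$ is nonzero, then $\mathcal R_r(\Psi)\le(1+C_\Psi r+o(1))V$, where $C_\Psi$ depends only on $\Psi$.*

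Formula (5) is the variance that would result from observing each $\Gamma_{uv}$ with uncorrelated noise of variance $N/[(2\ln2)^2b_ub_v]$. One set of encoders is optimal for all these statistics at once.

No input distribution fixed in advance can prove (a). For two clients with budget $b$, a common-seed scheme has MSE $O(1/b)$, which is much smaller than $N/b^2$, and its seed can be frozen to suit any given distribution. Our hard distribution therefore depends on the scheme. It maximizes the scheme's bias minus an entropy penalty over product laws. At the maximizer, the bias has negligible pairwise interactions for all pairs simultaneously, and this forces a large variance. The plan follows the Hodges–Lehmann idea of applying an information inequality where the bias is nearly flat [21].

**Remark 1 (The OSAFL score).** Normalize $\sum_u\omega_u^2=1$. Differentiating (3) gives
$$W_{0v}=\omega_v(1-\omega_0^2),\qquad W_{vw}=-\omega_0\omega_v\omega_w\quad(0<v<w).$$
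All of these are nonzero. For equal weights and budgets, letting first $N\to\infty$ and then $r\to0$, the minimax MSE of the score is asymptotic to
$$\frac{(U-1)(2U-3)}{2U^2}\cdot\frac{N}{(2\ln2)^2b^2}.\tag{6}$$

### C. Cost of the Score for Many Clients

We now drop the restriction to nearly orthogonal updates and allow any $U$. Take equal weights, and let $\bar{\mathbf x}=U^{-1}\sum_u\mathbf x_u$. Since the score is undefined at $\bar{\mathbf x}=0$, we impose $\|\bar{\mathbf x}\|\ge\gamma$. Let $b^*$ be the least common budget for which some scheme satisfies $\mathbb P(|R-\lambda_0|\le\epsilon)\ge2/3$ on all such inputs.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. If $U\ge2$, $\frac1{2\sqrt U}\le\gamma\le\frac12$ and $C/\sqrt N\le\epsilon\le c$, then*
$$c\Big(\frac1{\epsilon^2}+\frac{\sqrt N}{\epsilon\gamma\sqrt U}\Big)\le b^*\le C\Big(\frac1{\epsilon^2}+\frac{\sqrt N}{\epsilon\gamma\sqrt U}\Big).$$
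*Algorithm 1 attains the upper bound.*

Additional clients thus lower the cost only to the extent that they agree. For constant $\gamma$, the dimension-dependent term falls as $U^{-1/2}$. At $\gamma=U^{-1/2}$, the value for orthogonal updates, the cost is $\Theta(\sqrt N/\epsilon)$ per client for every $U$.

### D. Consequence for Gap-Hamming

In Gap-Hamming, two clients hold $\mathbf x,\mathbf y\in\{\pm1\}^N$ with $|\langle\mathbf x,\mathbf y\rangle|\ge\epsilon N$. The CS must find the sign of the inner product with probability at least $2/3$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $C/\sqrt N\le\epsilon\le c$, every such scheme satisfies*
$$\min\{b_0,b_1\}\ge c/\epsilon^2,\qquad b_0b_1\ge cN/\epsilon^2.$$
*The same conditions with $C$ in place of $c$ are sufficient. If the seeds are hidden from the CS, $O(\log N)$ additional bits per client suffice. In particular, the private-coin simultaneous-message complexity is $\Theta(\sqrt N/\epsilon)$.*

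**Remark 2.** Take $s=\lceil4/\epsilon\rceil$ in Lemma 1(i), and abort any message longer than ten times the bound on its expected length. This estimates a pairwise cosine within $\epsilon$ with probability at least $2/3$. By Theorem 3, the quantizer already used in OSAFL, encoded sparsely, is within a factor $O(\log N)$ of optimal for that task.

## V. Numerical Examples and Discussions

The figures below evaluate formulas and are not training experiments. We use $U=25$, $s=2$ and $N=11{,}181{,}642$, the ResNet-18 configuration in [1], with equal weights.

### A. The Quantized Cosine

Suppose all coordinates have magnitude $N^{-1/2}$. Then $\mathbb E\|Q(\mathbf x_u)\|^2=\sqrt N/s\approx1672$. Replacing each inner product in (1) by its mean gives the following values.

| Updates | True score | Quantized cosine |
|---|---|---|
| All 25 are identical | $1$ | $0.201$ |
| Client 0 is opposite to the other 24 | $-1$ | $0.196$ |

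### B. Required Budget and Scope

By the leading term (6), a root mean squared error of $0.05$ near orthogonal updates costs about $4.6\times10^4$ bits per client. This is about $0.2\%$ of the payload $2N+32$ in [1]. These bits pay for the score only, and delivering the update is a separate task.

Our bounds concern worst-case updates in a single round, and we make no claim about test accuracy. Independence of the seeds is essential. A fresh seed common to all clients removes the dependence on $N$ for pairwise cosines [11], and our converses quantify the cost of going without one.

## VI. Conclusions

Under independent compression, the accuracy of a similarity score is governed by products of the clients' bit budgets. We found the exact minimax constant for linear statistics of the pairwise cosines, and for the score near orthogonal updates. We also found the optimal order for any number of clients and for private-coin Gap-Hamming. The exact constant for the score away from orthogonality is not determined here.

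## References

[1] F. Pervej, M. Choi, and A. F. Molisch, "Online-score-aided federated learning for resource-constrained wireless clients with continual data arrival," arXiv:2408.05886.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] D. Alistarh et al., "QSGD: Communication-efficient SGD via gradient quantization and encoding," *NeurIPS*, 2017.

[4] H. Wu and P. Wang, "Fast-convergent federated learning with adaptive weighting," *IEEE Trans. Cogn. Commun. Netw.*, 2021.

[5] X. Cao, M. Fang, J. Liu, and N. Z. Gong, "FLTrust: Byzantine-robust federated learning via trust bootstrapping," *NDSS*, 2021.

[6] A. Sendros, N. Pavlidis, V. Perifanis, and P. S. Efraimidis, "Tokenized reward systems for federated learning: The privacy vs. fairness tradeoff," arXiv:2611.16065.

[7] O. Ordentlich and Y. Polyanskiy, "Optimal quantization for matrix multiplication," arXiv:2410.13780.

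[8] K. Balasubramanian, S. Bhandari, and S. P. Kasiviswanathan, "Query-dependent reading for quantized inner-product estimation: A minimax separation," arXiv:2610.24890.

[9] M. Safaryan, E. Shulgin, and P. Richtárik, "Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor," *Inf. Inference*, 2022.

[10] R. Yu and C. Ma, "Order-optimal cosine similarity matrix calibration," arXiv:2612.09837.

[11] M. Charikar, "Similarity estimation techniques from rounding algorithms," *STOC*, 2002.

[12] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, 2012.

[13] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019.

[14] A. Ambainis, "Communication complexity in a 3-computer model," *Algorithmica*, 1996.

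[15] I. Newman and M. Szegedy, "Public vs. private coin flips in one round communication games," *STOC*, 1996.

[16] L. Babai and P. Kimmel, "Randomized simultaneous messages: Solution of a problem of Yao in communication complexity," *CCC*, 1997.

[17] O. Fischer, R. Oshman, and U. Zwick, "Public vs. private randomness in simultaneous multi-party communication complexity," *SIROCCO*, 2016.

[18] R. Bottesch, D. Gavinsky, and H. Klauck, "Equality, revisited," arXiv:1511.01211.

[19] A. Anshu, Z. Landau, and Y. Liu, "Distributed quantum inner product estimation," *STOC*, 2022.

[20] U. Hadar and O. Shayevitz, "Distributed estimation of Gaussian correlations," *IEEE Trans. Inf. Theory*, 2019.

[21] J. L. Hodges and E. L. Lehmann, "Some applications of the Cramér–Rao inequality," *Second Berkeley Symposium*, 1951.

[22] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

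[23] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, 1976.

[24] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, 1991.

# Supplementary Materials

## Appendix A: Important Notations and Standard Facts

Mutual information $I$ and relative entropy $D$ are in nats. We write $\|\cdot\|_*$ for the trace norm and $\pi$ for the uniform law on $\{\pm1\}^N$. A client that holds a sign vector $X$ has unit input $X/\sqrt N$.

The *view* $M_u$ consists of the seed and the message of client $u$. If $Z$ consists of $m$ views of a $b$-bit encoder with fresh seeds, then $I(X;Z)\le mb\ln2$ for every law of $X$.

A law $\mu$ is *$\delta$-dense* if $\mu\le e^{\delta N}\pi$ pointwise. A *$\rho$-copy* of $X$ is obtained by flipping each coordinate independently with probability $(1-\rho)/2$.

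We use three standard facts. In (F2) and (F3), $X\sim\pi$ and $Y$ is a $\rho$-copy of $X$, with $0\le\rho\le1$.

- **(F1)** For every law $\mu$, $\|\mathbb E_\mu X\|^2\le2D(\mu\|\pi)$. This follows from subadditivity of entropy and Pinsker's inequality in each coordinate.
- **(F2)** Two-function hypercontractivity [22, Ch. 10]: $\mathbb E[f(X)g(Y)]\le\|f\|_{L^{1+\rho}(\pi)}\|g\|_{L^{1+\rho}(\pi)}$.
- **(F3)** Strong data processing ([23]; see also [13]): if $X-Y-T$ is a Markov chain, then $I(X;T)\le\rho^2I(Y;T)$. The roles of $X$ and $Y$ may be exchanged.

## Appendix B: Proof of Lemma 1

(i) Let $\mathbf x,\mathbf y$ be unit vectors, and let $v_i,v_i'$ be the variances of their quantized coordinates. If $p_i$ is the fractional part of $s|x_i|$, then
$$v_i=\frac{p_i(1-p_i)}{s^2}\le\min\Big\{\frac{|x_i|}s,\frac1{4s^2}\Big\}.$$
Independence gives unbiasedness and
$$\operatorname{Var}\langle Q(\mathbf x),Q(\mathbf y)\rangle=\sum_i(v_iv_i'+x_i^2v_i'+y_i^2v_i)\le\frac{\sum_i|x_iy_i|}{s^2}+\frac1{2s^2}\le\frac3{2s^2}.$$
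Encode $Q(\mathbf x)$ by listing each signed index $i$ with multiplicity $s|Q(\mathbf x)_i|$. The expected length of the list is $s\|\mathbf x\|_1\le s\sqrt N$.

(ii) At most $s^2$ coordinates have $|x_i|\ge1/s$. They contribute $O_s(1)$ to both $\|\mathbf x\|_1$ and $\|Q(\mathbf x)\|^2$. For the other coordinates, the variables $s^2Q(\mathbf x)_i^2$ are independent Bernoulli variables with means $s|x_i|$. By Chebyshev's inequality, $s\|Q(\mathbf x_u)\|^2/\|\mathbf x_u\|_1\to1$ in probability.

By (i), the inner products between different $Q(\mathbf x_u)$ are bounded in probability. Their cosines therefore tend to zero. Applying (3) to the quantized vectors, whose weights are $\omega_u\|Q(\mathbf x_u)\|$, proves the claim. ∎

## Appendix C: Proof of Lemma 2

The index $j_u$ depends only on the components of the codewords along $\mathbf x_u$. Hence $\mathbf g_{u,j_u}=T\mathbf x_u+\mathbf g^\perp$, where $T$ is the maximum of $2^{b_u}$ standard normals and $\mathbf g^\perp$ is an independent standard Gaussian vector in $\mathbf x_u^\perp$.

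The Gaussian Poincaré inequality gives $\operatorname{Var}T\le1$. Thus $\mathbf n_u=\hat{\mathbf x}_u-\mathbf x_u$ is centered and has covariance at most $\sigma_u^2\mathbf I$. The mean $\mathbb ET$ is positive for $b_u\ge1$ and is asymptotic to $\sqrt{2b_u\ln2}$. This gives both claims about $\sigma_u$.

Finally,
$$L(\hat\Gamma)-L(\Gamma)=\sum_u\Big\langle\mathbf n_u,\sum_{v\ne u}W_{uv}\mathbf x_v\Big\rangle+\sum_{u<v}W_{uv}\langle\mathbf n_u,\mathbf n_v\rangle.$$
The summands are centered and uncorrelated, and $\mathbb E\langle\mathbf n_u,\mathbf n_v\rangle^2\le N\sigma_u^2\sigma_v^2$. This proves (4). ∎

## Appendix D: Proof of Theorem 1

### A. Key Lemmas

The first lemma finds a product law under which a bounded function has small pairwise interactions.

**Lemma 3.** *Let $e:(\{\pm1\}^N)^U\to[-\varepsilon,\varepsilon]$ and $\tau>0$. There are laws $\mu_u\le \exp(2\varepsilon/\tau)\pi$ with the following property. For independent $X_u\sim\mu_u$, all $u\ne v$, and all centered $f(X_u)$ and $g(X_v)$,*
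$$\big|\mathbb E[e(X_0,\dots,X_{U-1})f(X_u)g(X_v)]\big|\le\tau\|f\|_2\|g\|_2.$$

*Proof.* By compactness, some product law maximizes
$$J=\mathbb E\,e-\tau\sum_uD(\mu_u\|\pi).$$
With the other factors fixed, the Gibbs variational principle gives $\mu_u\propto\exp(\bar e_u/\tau)\pi$, where $\bar e_u$ is the average of $e$ over those factors. Since $|\bar e_u|\le\varepsilon$, the density bound follows.

Replace $\mu_u$ and $\mu_v$ by $(1+tf)\mu_u$ and $(1+tg)\mu_v$. These are probability laws for small $|t|$. The second derivative of $J$ at $t=0$ is nonpositive, so
$$2\mathbb E[efg]\le\tau(\|f\|_2^2+\|g\|_2^2).$$
Rescaling $f$ and $g$, and changing the sign of $f$, completes the proof. ∎

**Lemma 4.** *Let $X$ and $Y$ be independent with $\delta$-dense laws, where $0<\delta\le1/4$. Then:*

*(i) $\|\mathbb E[XX^\top]-\mathbf I\|_*\le6\sqrt\delta\,N$.*

*(ii) $\mathbb P\big(|\langle X,Y\rangle|\ge(2\delta+t)N\big)\le2e^{-t^2N/2}$ for every $t>0$.*

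*Proof.* (i) Let $\Sigma=\mathbb E[XX^\top]$. Let $\Pi$, of rank $k$, project onto the positive eigenspaces of $\Sigma-\mathbf I$. For a standard Gaussian vector $\mathbf g$ and $0<t\le1/2$,
$$\mathbb E_\pi e^{t\|\Pi X\|^2/2}=\mathbb E_{\mathbf g}\mathbb E_\pi e^{\sqrt t\langle\Pi\mathbf g,X\rangle}\le\mathbb E_{\mathbf g}e^{t\|\Pi\mathbf g\|^2/2}=(1-t)^{-k/2}\le e^{k(t+t^2)/2}.$$
Jensen's inequality and the density bound give $\operatorname{tr}[\Pi(\Sigma-\mathbf I)]\le2\delta N/t+tN$. Take $t=\sqrt\delta$. Since $\operatorname{tr}(\Sigma-\mathbf I)=0$, the trace norm is twice this positive part.

(ii) Let $f,g$ be the two densities with respect to $\pi$, and let $\rho=\tanh t\le t$. Since $\mathbb E_\pi f^{1+\rho}\le e^{\rho\delta N}$, we have $\|f\|_{1+\rho}\le e^{t\delta N}$, and likewise for $g$. The identity $e^{tx_iy_i}=(1+\rho x_iy_i)\cosh t$ and (F2) give
$$\mathbb Ee^{t\langle X,Y\rangle}\le(\cosh t)^Ne^{2t\delta N}\le e^{t^2N/2+2t\delta N}.$$
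Apply Markov's inequality, and repeat with $-Y$ in place of $Y$. ∎

The next lemma approximates the input by a vector $\phi$ about which one view reveals little. It also supplies a test vector $\chi$ that depends only on the fluctuation of the view around the input.

**Lemma 5.** *Let $X$ have a $\delta$-dense law $\mu$, and let $M$ be the view of a $b$-bit encoder. Put $\beta=b\ln2$ and $\theta=\delta^{1/3}$, and assume $\beta/N\le\delta\le1/4$. There are bounded random vectors $\phi=\phi(X)$ and $\chi=\chi(X,M)$ in $\mathbb R^N$ such that:*

*(i) $\mathbb E\phi=0$, and $\mathbf K:=\mathbb E[\phi\phi^\top]=\mathbb E[\phi X^\top]$ satisfies $\|\mathbf K-\mathbf I\|_*\le18\theta N$.*

*(ii) $\mathbb E[\chi|X]=0$ and $\mathbb E[\chi|M]=\mathbb E[\phi|M]$.*

*(iii) $\mathbb E\|\chi\|^2\le2\beta(1+\theta)^2/(1-\theta)$.*

*Proof.* The map $f\mapsto\mathbb E[\mathbb E[f(X)|M]\,|X]$ is a self-adjoint positive semidefinite contraction on the finite-dimensional space $L^2(\mu)$. Choose an orthonormal eigenbasis $(f_k)$ with eigenvalues $\eta_k\in[0,1]$. Put $\psi_k=\mathbb E[f_k(X)|M]$ and $\mathbf c_k=\mathbb E[Xf_k(X)]$. Then
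$$X=\sum_k\mathbf c_kf_k(X),\qquad\mathbb E[\psi_k|X]=\eta_kf_k(X),\qquad\mathbb E[\psi_k\psi_l]=\eta_k\mathbf 1_{k=l}.$$

Let $m=\lceil\theta^2N/\beta\rceil$, and let $Z=(M^1,\dots,M^m)$ consist of views of the same $X$ with fresh seeds. The variables $H_k=\sum_j\psi_k(M^j)$ are mutually orthogonal, and
$$\mathbb EH_k^2=m\eta_k+m(m-1)\eta_k^2,\qquad\mathbb E[XH_k]=m\eta_k\mathbf c_k.$$
Apply Bessel's inequality to each coordinate of $\mathbb E[X|Z]$. Then apply (F1) to the conditional law of $X$ given $Z$. This gives
$$\sum_k\frac{m\eta_k}{1+m\eta_k}\|\mathbf c_k\|^2\le\mathbb E\big\|\mathbb E[X|Z]\big\|^2\le2\big(I(X;Z)+D(\mu\|\pi)\big)\le2(m\beta+\delta N).\tag{7}$$

Let $\mathcal L=\{k:m\eta_k\le\theta\}$. The right side of (7) is at most $6\theta^2N$, and the fraction on the left is at least $\theta/2$ for $k\notin\mathcal L$. For $k\in\mathcal L$, the fraction is at least $m\eta_k/(1+\theta)$. Also, $\delta N/m\le\theta\beta$. Therefore
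$$\sum_{k\notin\mathcal L}\|\mathbf c_k\|^2\le12\theta N,\qquad\sum_{k\in\mathcal L}\eta_k\|\mathbf c_k\|^2\le2\beta(1+\theta)^2.\tag{8}$$

Define
$$\phi=\sum_{k\in\mathcal L}\mathbf c_kf_k(X),\qquad\chi=\sum_{k\in\mathcal L}\mathbf c_k\,\frac{\psi_k(M)-\eta_kf_k(X)}{1-\eta_k}.$$
Constant functions have eigenvalue $1$, whereas $\eta_k\le\theta<1$ on $\mathcal L$. Hence $\mathbb E\phi=0$. Both expressions for $\mathbf K$ equal $\sum_{k\in\mathcal L}\mathbf c_k\mathbf c_k^\top$. By (8), this differs from $\mathbb E[XX^\top]$ by at most $12\theta N$ in trace norm, and Lemma 4(i) gives (i).

Property (ii) holds term by term. The variables $\psi_k-\eta_kf_k$ are orthogonal with second moments $\eta_k(1-\eta_k)$. Thus $\mathbb E\|\chi\|^2=\sum_{k\in\mathcal L}\eta_k\|\mathbf c_k\|^2/(1-\eta_k)$, and (8) gives (iii). ∎

### B. Proof of the Lower Bound (a)

Assumption 2 gives $V\to0$ and $NV\to\infty$. We take $N$ large throughout. Implied constants depend only on $U$, $\Psi$ and $r$.

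It suffices to consider a scheme whose worst-case risk $\mathcal E$ is at most $2V$. We may assume $\Psi(0)=0$. Averaging over the server's coins and clipping do not increase the risk. We may therefore assume that $R$ is a function of the views, bounded by $\sup|\Psi|$.

Restrict the inputs to sign vectors $\mathbf X=(X_0,\dots,X_{U-1})$, and put
$$F(\mathbf X)=\mathbb E[R|\mathbf X],\qquad L(\mathbf X)=\frac1N\sum_{u<v}W_{uv}\langle X_u,X_v\rangle.$$

**Step 1: Choice of the input law.** Let $\mathcal G$ be the set of inputs with $\max_{u<v}|\Gamma_{uv}|\le V^{1/3}$. On $\mathcal G$, the risk bound and Taylor's theorem give
$$|F-L|\le\sqrt{2V}+O(V^{2/3})\le2\sqrt V.$$
Apply Lemma 3 to $e=(F-L)\mathbf 1_{\mathcal G}$ with $\tau=V^{1/12}/N$, and draw $\mathbf X$ from the resulting product law. Its factors are $\delta_0$-dense, with $\delta_0=4V^{5/12}=o(V^{1/3})$.

Lemma 4(ii) with $t=V^{1/3}/2$, together with $V\ge1/N$, gives
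$$p:=\mathbb P(\mathcal G^c)\le U^2e^{-N^{1/3}/8}.$$
Hence $\|(F-L)\mathbf 1_{\mathcal G^c}\|_2=O(\sqrt p)=o(1/N)$. By independence, $\|f(X_u)g(X_v)\|_2=\|f\|_2\|g\|_2$. Lemma 3 and the Cauchy–Schwarz inequality now give, uniformly over centered $f$ and $g$,
$$\big|\mathbb E[(F-L)f(X_u)g(X_v)]\big|\le o(1/N)\,\|f\|_2\|g\|_2.\tag{9}$$

Let $\Delta=R-F(\mathbf X)$. The conditional variance of $R$ is at most $\mathcal E$ on $\mathcal G$, so
$$\mathbb E\Delta^2\le\mathcal E+O(p)=\mathcal E+o(V).\tag{10}$$

**Step 2: A large common subspace.** Put $\beta_u=b_u\ln2$ and $\delta=\max\{\delta_0,\max_u\beta_u/N\}$, so that $\delta\to0$. Apply Lemma 5 to each client to obtain $\phi_u$, $\chi_u$ and $\mathbf K_u$.

With $\zeta=\delta^{1/6}$, at most $18\zeta N$ eigenvalues of $\mathbf K_u$ lie outside $[1-\zeta,1+\zeta]$. Intersect, over $u$, the spans of the remaining eigenvectors. This gives a subspace $\mathcal S$ of dimension $n\ge(1-18U\zeta)N$ such that
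$$\|\mathbf K_u\mathbf a-\mathbf a\|\le\zeta\quad\text{for all }u\text{ and all unit }\mathbf a\in\mathcal S.\tag{11}$$

**Step 3: The error correlates with the test vectors.** By Assumption 1, the pairs $(X_u,M_u)$ are independent across clients. Given $\mathbf X$, the vectors $\chi_u$ and $\chi_v$ are independent and centered, so $\mathbb E[F\chi_u\chi_v^\top]=0$. Conditioning on all the views and using Lemma 5(ii), we obtain
$$\mathbb E[\Delta\chi_u\chi_v^\top]=\mathbb E[R\chi_u\chi_v^\top]=\mathbb E[R\phi_u\phi_v^\top]=\mathbb E[F\phi_u\phi_v^\top].$$

Since each $\phi_u$ is centered, only the $(u,v)$ term of $L$ contributes to $\mathbb E[L\phi_u\phi_v^\top]$. That matrix therefore equals $W_{uv}\mathbf K_u\mathbf K_v/N$.

For a unit $\mathbf a\in\mathcal S$, apply (9) with $f=\langle\mathbf a,\phi_u\rangle$ and $g=\langle\mathbf a,\phi_v\rangle$. By (11), these have second moments at most $1+\zeta$, and $\mathbf a^\top\mathbf K_u\mathbf K_v\mathbf a=1+O(\zeta)$. Hence, uniformly in $\mathbf a$,
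$$\mathbf a^\top\mathbb E[\Delta\chi_u\chi_v^\top]\,\mathbf a=\frac{W_{uv}+o(1)}N.\tag{12}$$

**Step 4: Summation over pairs.** Let $\bar\chi_u\in\mathbb R^n$ be the projection of $\chi_u$ onto $\mathcal S$, written in a fixed orthonormal basis. Put
$$\mathbf P_u=\mathbb E[\bar\chi_u\bar\chi_u^\top],\qquad\mathbf G_{uv}=\mathbb E[\Delta\bar\chi_u\bar\chi_v^\top].$$
Consider a pair with $W_{uv}\ne0$. By (12), every singular value of $\mathbf G_{uv}$ is at least $(1-o(1))|W_{uv}|/N$. It follows that $\mathbf P_u$ and $\mathbf P_v$ are invertible, since a null vector of either would make the left side of (12) zero. Lemma 5(iii) gives $\operatorname{tr}\mathbf P_u\le(2+o(1))\beta_u$.

Apply the arithmetic–geometric mean inequality to the squared singular values of $\mathbf P_u^{-1/2}\mathbf G_{uv}\mathbf P_v^{-1/2}$, and then to the eigenvalues of $\mathbf P_u$ and $\mathbf P_v$. This yields
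$$\big\|\mathbf P_u^{-1/2}\mathbf G_{uv}\mathbf P_v^{-1/2}\big\|_F^2\ge\frac{n\,|\det\mathbf G_{uv}|^{2/n}}{(\det\mathbf P_u\det\mathbf P_v)^{1/n}}\ge\frac{n^3|\det\mathbf G_{uv}|^{2/n}}{\operatorname{tr}\mathbf P_u\operatorname{tr}\mathbf P_v}\ge(1-o(1))\frac{NW_{uv}^2}{4\beta_u\beta_v}.$$

The vectors $\mathbf P_u^{-1/2}\bar\chi_u$ are independent and centered, with identity covariance. The entries of $(\mathbf P_u^{-1/2}\bar\chi_u)(\mathbf P_v^{-1/2}\bar\chi_v)^\top$, taken over all pairs $u<v$ with $W_{uv}\ne0$, thus form one orthonormal system. Bessel's inequality gives
$$\mathbb E\Delta^2\ge(1-o(1))\sum_{u<v}\frac{NW_{uv}^2}{4\beta_u\beta_v}=(1-o(1))V.$$
Together with (10), this proves (a). ∎

### C. Proof of the Upper Bounds (b) and (c)

Assumption 2 implies $b_u\to\infty$ and $N\sigma_u^2\to\infty$. The first sum in (4) is at most $U\sum_{u<v}W_{uv}^2(\sigma_u^2+\sigma_v^2)$, which is negligible compared with the second. The second is $(1+o(1))V$. This proves (b).

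For (c), write $\Psi=\Psi(0)+L+\Phi$, with $L$ the linear part. On the box $[-r,r]^{\binom U2}$, the function $\Phi$ is $O(r)$-Lipschitz. Let $\Gamma^\circ$ be $\hat\Gamma$ clipped to this box, and output
$$R=\Psi(0)+L(\hat\Gamma)+\Phi(\Gamma^\circ).$$
By (4), $\mathbb E(\hat\Gamma_{uv}-\Gamma_{uv})^2\le(1+o(1))V/W_{uv}^2$ for every pair. Clipping does not increase these errors. By the triangle inequality, the root mean squared error is at most $(1+O(r)+o(1))\sqrt V$. ∎

## Appendix E: Proof of Theorem 2

### A. A Resampling Lemma

The following is a form of the conditioning argument in [18]. We will combine it with (F3) to obtain the dependence on $\epsilon$, $\gamma$ and $U$.

**Lemma 6.** *Let $n$ be sufficiently large, and let $X$ be uniform on $\{\pm1\}^n$. Let $B$ be generated from $X$ by any channel. Let $M(\cdot)$ be the view of a $b$-bit encoder with a fresh seed, where $b\le n/1000$. There is a vector $X'$, generated from $X$ with fresh randomness, such that*
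$$\mathbb P\big(|\langle X,X'\rangle|>n/2\big)\le0.01\tag{13}$$
*and*
$$\operatorname{TV}\big((M(X),B),(M(X'),B)\big)^2\le\frac{1000\,b\,I(X;B)}n.$$

*Proof.* Let $m=\lfloor n/(1000b)\rfloor\ge n/(2000b)$, and let $M^1,\dots,M^m$ be views of $X$ with fresh seeds. By the chain rule,
$$\sum_jI(M^j;B|M^1,\dots,M^{j-1})\le I(X;B).$$
So for some $j$, the prefix $Z=(M^1,\dots,M^{j-1})$ satisfies $I(M^j;B|Z)\le I(X;B)/m$.

Draw $X'$ from the conditional law of $X$ given $Z$. Given $Z$, the view $M(X')$ has the law of $M^j$ and is independent of $B$. The relative entropy of $(Z,M^j,B)$ with respect to $(Z,M(X'),B)$ therefore equals $I(M^j;B|Z)$. Pinsker's inequality gives the total variation bound.

Next, $I(X;X')\le I(X;Z)\le n/1000$. For independent uniform vectors, the event in (13) has probability at most $2e^{-n/8}$. Let $p$ be its actual probability. Data processing applied to its indicator gives
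$$p\,(n/8-\ln2)\le n/1000+\ln2.$$
Hence $p\le0.01$ for large $n$. ∎

### B. Proof of the Lower Bound

The hypotheses force $N\ge(C/c)^2$, so we may take $N$ larger than any given absolute constant.

**Step 1: Two input laws.** Put $\rho=60\epsilon\le1/10$, $\alpha=2\gamma\le1$ and $k=U-1$. Let $X\sim\pi$, and let $Y$ be a $\rho$-copy of $X$. Give clients $1,\dots,k$ conditionally independent $\alpha$-copies $X_1,\dots,X_k$ of $Y$, and let $B$ collect their views. Conditional independence and two applications of (F3) give
$$I(X;B)\le\rho^2I(Y;B)\le\rho^2\sum_{v\ge1}I(Y;M_v)\le\rho^2\alpha^2kb.\tag{14}$$

Let $X'$ be any vector that is generated from $X$ with fresh randomness and satisfies (13) with $n=N$. Client $0$ holds $X^*$, where $X^*=X$ under the first law and $X^*=X'$ under the second.

**Step 2: The scores are separated.** Let $S=\sum_{v\ge1}X_v$ and
$$\nu^2=\mathbb ES_i^2=k(1-\alpha^2)+k^2\alpha^2\ge k.$$
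Since $k\alpha^2\ge k/U\ge1/2$, we have $k^2\alpha^2\le\nu^2\le3k^2\alpha^2$. Define
$$t=\frac{\langle X^*,S\rangle}{N\nu},\qquad z=\frac{\|S\|^2}{N\nu^2},\qquad\rho_*=\frac{\rho k\alpha}\nu\in\Big[\frac\rho{\sqrt3},\rho\Big].$$
Then
$$\|\bar{\mathbf x}\|^2=\frac{1+2\nu t+\nu^2z}{U^2},\qquad\lambda_0=h(t,z):=\frac{1+\nu t}{\sqrt{1+2\nu t+\nu^2z}}.$$

Suppose $|t|\le1/8$ and $|z-1|\le1/8$. Then
$$\|\bar{\mathbf x}\|^2\ge\frac{3(1+\nu^2)}{4U^2}\ge\frac{3\alpha^2(1+k^2)}{4U^2}\ge\frac{3\alpha^2}8\ge\gamma^2,$$
so the input is admissible. Since $\nu\ge1$, we also have $\frac58\nu^2\le1+2\nu t+\nu^2z\le\frac{19}8\nu^2$. Consequently,
$$\partial_th=\frac{\nu^2(t+\nu z)}{(1+2\nu t+\nu^2z)^{3/2}}\ge\frac15,\qquad|\partial_zh|=\frac{\nu^2|1+\nu t|}{2(1+2\nu t+\nu^2z)^{3/2}}\le2.\tag{15}$$

Given $(X,X')$, the coordinates $S_i$ are independent, with second moment $\nu^2$, and $S$ has mean $k\alpha\rho X$. The variable $S_iY_i$ equals $k\alpha$ plus a sum of $k$ independent centered bounded variables. Hence $\mathbb ES_i^4=O(k^4\alpha^4+k^2)=O(\nu^4)$.

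By Chebyshev's inequality and (13), there is an absolute constant $C_1$ with the following property. Put $\iota=C_1/\sqrt N$. Under each law, with probability at least $0.97$, we have $|z-1|\le\iota$ and
$$|t-\rho_*|\le\iota\quad\text{(first law)},\qquad|t|\le\rho_*/2+\iota\quad\text{(second law)}.$$
For large $N$, both ranges lie in the region where (15) holds. The corresponding scores lie in two half-lines separated by at least
$$\rho_*/10-5\iota\ge3.4\epsilon-5\iota>2\epsilon,$$
provided the constant $C$ in the theorem is large enough.

Thresholding the output of a valid scheme thus identifies each law with probability at least $0.97\cdot2/3$. Therefore
$$\operatorname{TV}\big((M_0(X),B),(M_0(X'),B)\big)\ge1/4.\tag{16}$$

**Step 3: Two choices of $X'$.** First take $X'\sim\pi$ independent of $X$, which satisfies (13). Pinsker's inequality and (F3) give
$$\tfrac1{16}\le\tfrac12I(M_0(X);B)\le\tfrac12I(M_0(X);Y)\le\tfrac12\rho^2b.$$
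Hence $b=\Omega(\epsilon^{-2})$.

Next, if $b\le N/1000$, take $X'$ from Lemma 6. Then (14) and (16) give
$$\frac1{16}\le\frac{1000\,\rho^2\alpha^2kb^2}N,$$
so $b=\Omega\big(\sqrt N/(\epsilon\gamma\sqrt U)\big)$. If $b>N/1000$, the same conclusion holds because $\sqrt N/(\epsilon\gamma\sqrt U)\le2N$. ∎

### C. Proof of the Upper Bound

Run Algorithm 1 with a common budget $b$, and write $\sigma$ for the common value of $\sigma_u$. Let $g=\|\bar{\mathbf x}\|\ge\gamma$. Then $1/U\le4g^2$, and $\|\bar{\mathbf x}-\mathbf x_u/U\|\le3g$ for every $u$.

The quantities $A=\langle\mathbf x_0,\bar{\mathbf x}\rangle$ and $H=g^2$ are affine in $\Gamma$. The nonzero coefficients are $W_{0v}=1/U$ for $A$, and $W_{uv}=2/U^2$ for $H$. Substituting $\hat\Gamma$ gives unbiased estimates, and (4) yields
$$\operatorname{Var}\hat A\le13\sigma^2g^2+\frac{N\sigma^4}U,\qquad\operatorname{Var}\hat H\le\frac{36\sigma^2g^2}U+\frac{2N\sigma^4}{U^2}.$$
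The relative errors $\Delta_1=(\hat A-A)/g$ and $\Delta_2=(\hat H-H)/g^2$ therefore have variances
$$O\Big(\frac1b+\frac N{U\gamma^2b^2}\Big).$$
With the stated budget, Chebyshev's inequality gives $|\Delta_1|,|\Delta_2|\le\epsilon/3$ with probability at least $2/3$. On that event, the output $(\lambda_0+\Delta_1)/\sqrt{1+\Delta_2}$ is within $\epsilon$ of $\lambda_0$. ∎

## Appendix F: Proof of Theorem 3

**Necessity.** Put $\ell=\lceil6\epsilon N\rceil$, $n=N-\ell\ge N/2$ and $\rho=8\epsilon N/n\le16\epsilon\le1$. Let $X$ be uniform on $\{\pm1\}^n$, and let $Y$ be a $\rho$-copy of $X$. Let $X'$ be generated from $X$ with fresh randomness and satisfy (13).

Client $0$ holds either $X$ or $X'$, followed by $\ell$ entries $+1$. Client $1$ holds $Y$, followed by $\ell$ entries $-1$. Let $B$ be the view of client $1$. By Chebyshev's inequality and (13), with probability at least $0.98$ the inner product is

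- at least $8\epsilon N-\ell-10\sqrt N\ge\epsilon N$ when client $0$ holds $X$;
- at most $4\epsilon N-\ell+10\sqrt N\le-\epsilon N$ when client $0$ holds $X'$.

Thus (16) holds for every valid scheme.

Taking $X'$ uniform and independent of $X$ gives $b_0=\Omega(\epsilon^{-2})$, as in Appendix E. By symmetry, $b_1=\Omega(\epsilon^{-2})$. If $b_0>n/1000$, this already gives $b_0b_1=\Omega(N/\epsilon^2)$. Otherwise, (F3) gives $I(X;B)\le\rho^2b_1$, and Lemma 6 yields $1/16\le1000\rho^2b_0b_1/n$. This is again the required bound.

**Sufficiency.** By Lemma 2, the estimate $\hat\Gamma_{01}$ has variance $O(1/b_0+1/b_1+N/(b_0b_1))$. Under the stated conditions, its sign is wrong with probability at most $0.1$.

To hide the seeds, apply Newman's argument [24] to one client at a time. Sample a list of $O(N)$ seeds for client $0$. By Hoeffding's inequality and a union bound over the $4^N$ inputs, there is a list for which using a uniformly chosen entry raises every error probability by at most $0.1$. Fix that list as part of the protocol, and repeat for client $1$.

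Each client now picks an entry privately and sends its index in $O(\log N)$ bits. The total error probability is at most $0.3$. Finally, $\epsilon\ge C/\sqrt N$ implies $\epsilon^{-2}=O(\sqrt N/\epsilon)$, so budgets $b_0=b_1=O(\sqrt N/\epsilon)$ meet all the conditions. ∎
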